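# Optimal Auctions with Three and Four Dimensional Types: Exact Optimality is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

One buyer has additive, correlated values for four goods, drawn from a piecewise constant density with rational data. We prove that no algorithm can decide whether a given price for the bundle is exactly revenue optimal, or whether lotteries raise revenue. We also prove that optimal revenue has no closed form, in a precise sense. With three dimensional types, and densities that are piecewise constant multiples of a Pareto density, it is undecidable whether a second price auction is Bayesian optimal for selling three units, whatever the number of bidders. The proofs make a network of incentive constraints simulate a universal computer.

JEL Classification: C61, C63, D44

Keywords: Auctions, Networks, Convex Order, Undecidability

## 1 Introduction

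A seller has a prior and a candidate auction, and wants to know if any other auction earns more. With one good, Myerson (1981) tells her how to find out. If she faces one buyer whose value has a piecewise constant density, she need only maximize a piecewise quadratic function. Is there any procedure, however slow, that does this job for several goods?

Malakhov and Vohra (2004) study multi-dimensional types by reading the incentive constraints as a network. They solve cases in which the binding paths can be named in advance, among them capacitated bidders and the radial example of Wilson (1993). They point out that the discrete and continuous models part company in higher dimensions. They also record the common opinion that the general problem has no closed form solution, and seek to separate the solvable cases from the rest. That opinion was not a theorem.

Much has been learned since. More cases have been solved, for example by Fiat et al. (2016), Devanur, Haghpanah and Psomas (2017), Haghpanah and Hartline (2021) and Yin (2026). Following Rochet and Choné (1998), Daskalakis, Deckelbaum and Tzamos (2017) characterize the optimality of a finite menu, for differentiable densities, by stochastic dominance conditions. Kolesnikov et al. (2022) give a duality theory for several bidders. Optimal menus are known to be complicated (Manelli and Vincent (2007), Hart and Nisan (2019), Lahr, Niemeyer and Pycia (2026)). The closest negative result is that of Daskalakis, Deckelbaum and Tzamos (2014), who show that the discrete problem is #P-hard when the number of goods grows. None of this rules out an exact solution procedure for a fixed number of goods.

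We rule one out. The results are as follows.

1. For one additive buyer, four goods and a rational piecewise constant density on a fixed convex polytope, it is undecidable whether a given bundle price is optimal (Theorem 3). It is also undecidable whether lotteries earn more than deterministic menus (Theorem 5).
2. Three dimensions suffice if the density is a piecewise constant multiple of $(t_1+t_2+t_3)^{-4}$. This covers one buyer and three goods. It also covers any number of independent, identically distributed bidders competing for three units of one good, with increasing marginal values (Theorem 2).
3. Along a semi-algebraic one-parameter family of four-good densities, optimal revenue is not given by any finite formula in arithmetic operations, roots, exponentials and logarithms. This remains so if the formula may solve equations and optimize over finitely many variables (Theorem 4).

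Along the way we show that the convex order is undecidable for mixtures of uniform distributions on parallelograms in $\mathbb R^3$ (Theorem 1). See Guéant (2026) on the search for criteria for this order.

The results concern exact optimality. Optimal revenue can be approximated by linear programs, and the gain over the candidate auction in our examples is very small. Our densities are discontinuous, and a bidder's values are correlated. The two dimensional case remains open.

The proofs borrow three ideas. Integration along rays is due to Wilson (1993) and Armstrong (1996). Simulating a machine by piecewise affine maps of the plane is due to Moore (1990) and Koiran, Cosnard and Garzon (1994). Routing such maps through space appears in Moore (1990) and in Reif, Tygar and Yoshida (1994). The new difficulty is that an auction problem has no dynamics. Its objective is linear, and the seller may break any rule of the machine for a bounded penalty. We build a network in which doing so never pays.

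Section 2 gives the model and an example. Section 3 builds the network. Sections 4 and 5 turn it into auction problems with three and four dimensional types. Section 6 draws the consequences, and Section 7 concludes.

## 2 Setup and Motivating Example

We use the following model.

1. There are $n$ risk neutral bidders. Their types $t\in\mathbb R^d_+$ are independent draws from a density $f$ with compact support $T$. Throughout, $s=t_1+\dots+t_d$.
2. In the *goods model* the seller has one copy of each of $d$ goods. Good $j$ is worth $t_j$, and values are additive.
3. In the *units model* she has $d$ identical units, and $j$ units are worth $t_1+\dots+t_j$.
4. A bidder who reports $t'$ has expected payment $P(t')$ and expected allocation $\mathcal A(t')\in[0,1]^d$. The $j$th coordinate is the probability of getting good $j$, or at least $j$ units. Her payoff is $t\cdot\mathcal A(t')-P(t')$.
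5. Auctions may randomize. They must be Bayesian incentive compatible (IC) and interim individually rational (IR). The supremum of expected revenue is $\mathrm{Rev}(f)$.

A *step function* is a finite linear combination of indicators of bounded convex polytopes. It is *rational* if the coefficients and vertices are. These data are the input to our decision problems.

Let $\mathcal U$ be the set of convex functions $u\ge 0$ on $\mathbb R^d$ with subgradients in $[0,1]^d$. In any auction, a bidder's indirect utility
$$u(t)=\max\Big\{0,\ \sup_{t'\in T}\,[\,t\cdot\mathcal A(t')-P(t')\,]\Big\}$$
belongs to $\mathcal U$. Almost everywhere on $T$ we have $\mathcal A=\nabla u$ and $P=t\cdot\nabla u-u$. Conversely, if $\mathcal A(t)$ is a subgradient of some $u\in\mathcal U$ at every $t$, the payments $t\cdot \mathcal A-u$ satisfy IC and IR (Rochet (1987)).

Call a convex function *tame* if it is the supremum of a family of affine functions with bounded coefficients. A tame function is Lipschitz on the whole space. A convex function on an open convex set agrees on any compact subset with a tame function, namely the supremum of its supporting planes there.

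### 2.1 Motivating Example

Put $\theta=t/s$ and $r=1/s$, and let $w(\theta,r)=r\,u(\theta/r)$. This is a perspective of $u$, so it is convex for $r>0$. Differentiating gives
$$P=-\partial w/\partial r. \tag{1}$$
If $r$ is uniformly distributed, payments therefore telescope along each radial path.

Take one buyer and two goods. Let $r$ be uniform on $(0,1)$, so that in this example the support is unbounded. Let $\theta$ have density $\pi_1$ when $r>1/2$ and $\pi_2$ when $r<1/2$. By (1), revenue is
$$\int w(\theta,0+)\,\pi_2-\int w(\theta,1)\,\pi_1+\int w(\theta,\tfrac12)(\pi_1-\pi_2)\ \le\ 1+\int w(\theta,\tfrac12)(\pi_1-\pi_2).$$
Any bundle price above 1 earns exactly 1. So bundling is optimal if $\pi_2$ is a mean preserving spread of $\pi_1$. If it is not, some tame $\psi$ has $\int\psi\,(\pi_1-\pi_2)>0$, and for small $\varepsilon>0$
$$u=\max\{0,\ s/2-3/4+\varepsilon s\psi(\theta),\ s-3\}$$
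earns more than 1.

Here the density jumps along one line, and optimality is a comparison of two distributions on that line. This is easy to decide. In three dimensions the density can jump across many small sheets. We show next that the resulting comparison can encode any computation.

## 3 A Network that Computes

### 3.1 Counter Machines

A two-counter machine has finitely many states and two counters that hold non-negative integers. An instruction $e$ has a source state $q$, a target state $q'$, a counter $i\in\{1,2\}$ and one of five actions: test for zero, test for positive, decrement, do nothing, increment. A test applies only when its condition holds, and a decrement only when the counter is positive. A run stops when no instruction applies.

The machine is *deterministic* if any two instructions with the same source are the two tests of one counter. It is *reversible* if the same holds for any two instructions with the same target.

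Morita (1996) proves that every deterministic counter machine is simulated by a deterministic, reversible two-counter machine, with the input coded in the first counter and the second initially zero. Apply this to a universal counter machine (Minsky (1967)). We obtain a deterministic, reversible machine with a state $q_0$ such that
$$H=\{k\ge1:\ \text{the run from state } q_0 \text{ with counters } (k,0) \text{ is finite}\}$$
is undecidable. This machine is fixed from now on. Its first instruction is the same for all $k\geq1$, so each of these runs has at least one step.

Let $Q=[0,1]^2$ and $I_m=4^{-m}[\frac12,1]$. Represent the counter values $(m_1,m_2)$ by the rectangle $I_{m_1}\times I_{m_2}$. Define the strips
$$Q_i^0=\{z\in Q: z_i\ge\tfrac12\},\qquad Q_i^+=\{z\in Q:z_i\le\tfrac14\}.$$
Give each instruction $e$ a domain $D_e$ and a linear map $M_e$:

| Action on counter $i$ | $D_e$ | $M_e$ |
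|---|---|---|
| test for zero | $Q_i^0$ | identity |
| test for positive | $Q_i^+$ | identity |
| decrement | $Q_i^+$ | multiply $z_i$ by 4 |
| do nothing | $Q$ | identity |
| increment | $Q$ | divide $z_i$ by 4 |

An instruction applies exactly when the current rectangle lies in $D_e$. In that case $M_e$ carries it onto the next rectangle.

### 3.2 Laying Out the Network

Divide $\mathbb R^3$ into the unit cubes of the integer lattice. A *port* on a rectangle $D$ is an affine map
$$p(z)=p(0)+\alpha_1z_1\mathbf f_1+\alpha_2z_2\mathbf f_2$$
that sends $D$ into the relative interior of a facet of a cube. Here $\alpha_1,\alpha_2>0$, and $\mathbf f_1,\mathbf f_2$ are perpendicular signed coordinate vectors. The direction of travel is $\mathbf n=\mathbf f_1\times\mathbf f_2$, and $(\mathbf f_1,\mathbf f_2,\mathbf n)$ is the *frame* of the port.

A *link* is a pair of ports $(p,p')$ on the same $D$, lying in two different facets of one cube. Its *edges* are the segments $[p(z),p'(z)]$ for $z\in D$. They meet the boundary of the cube only at their ends. We allow two kinds of link.

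1. In a *straight* link the facets are opposite. The linear part of $p'$ is $\rho$ times that of $p$, where $\rho>0$ is the *ratio* of the link.
2. In a *bent* link the facets are adjacent. The edges are parallel, and the longest is at most twice as long as the shortest. The ratio is defined to be 1.

A *wire* is a sequence of ports $p_0,\dots,p_N$ on one rectangle in which each consecutive pair is a link.

**Lemma 1** *There are a number $\lambda\in(0,1/128]$, a port $p_q$ on $Q$ for each state $q$, and a wire on $D_e$ for each instruction $e$, all with rational data, such that the following hold.*

*(a) If $e$ leads from $q$ to $q'$, its wire has $p_0=p_q$ and $p_N=p_{q'}\circ M_e$ on $D_e$.*

*(b) The ratios along each wire multiply to $1/\lambda$. If a wire has $b$ bent links, then $2^b\lambda\le1/8$.*

*(c) The two cubes adjacent to $p_q$ are reserved for $q$. The front one holds the first links of the wires leaving $q$, and the back one holds the last links of the wires entering $q$. Within each of these cubes all edges are parallel. Every other link has a cube to itself.*

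*(d) In each wire, the planes of $p_1,\dots,p_{N-1}$ include one normal to each axis, and two distinct parallel planes.*

**Proof.** Place the states far apart, each with frame $(\mathbf e_2,\mathbf e_3,\mathbf e_1)$. With the front cube written as $[0,1]^3$, put
$$p_q(z)=\Big(0,\ \frac{13+8z_1}{32},\ \frac{13+8z_2}{32}\Big).$$
If one instruction leaves $q$, cross the front cube in the direction $\mathbf n$. If two leave, they test the same counter $i$, and we use the direction $\mathbf n+\frac12\mathbf f_i$. The strip $Q_i^+$ then reaches the opposite facet, with $\mathbf f_i$-coordinate in $[29/32,31/32]$. This is a straight link of ratio 1. The strip $Q_i^0$ reaches a side facet, with $\mathbf n$-coordinate in $[22/32,30/32]$. This is a bent link. By reversibility, the mirror image of this construction serves for the back cube. We have now fixed $p_1$ and $p_{N-1}$ for every wire.

Join $p_1$ to $p_{N-1}$ by a path of cubes. In three dimensions the paths can be taken disjoint from each other and from the reserved cubes, with as much room around their middle stretches as we like. Let each path begin and end with a cube that it crosses straight, and have such a cube between any two turns.

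Carry the frame along the path. At a turn from $\mathbf n$ to $\mathbf n'$, apply the quarter rotation that takes $\mathbf n$ to $\mathbf n'$. On arrival the frame agrees with that of $p_{N-1}$ up to quarter rotations about the direction of travel.

A detour with successive directions $\mathbf e_1,\mathbf e_2,\mathbf e_3,\mathbf e_1$ rotates the frame by one such quarter. Sidesteps $\mathbf e_1,\pm\mathbf e_j,\mathbf e_1$ leave the frame unchanged and bring the path back to its line. The same is true with the axes relabelled. Insert between one and four detours so that the frames match. This gives (d). It also ensures that each path turns at least once toward $\pm\mathbf f_1$ and once toward $\pm\mathbf f_2$. The number of turns is now fixed, so we can choose $\lambda\le 1/128$ with $2^b\lambda\le1/8$ for every wire.

It remains to size the ports. In a cube that is crossed straight, any two ports with the path's frame and the same proportion $\alpha_1:\alpha_2$ form a straight link. At a turn toward $\mathbf n'=\pm\mathbf f_i$, choose any rational $\mu>0$ and use edges parallel to $\mu\mathbf n+\mathbf n'$. Take the entry port small, with all its points at distance between $\delta$ and $2\delta$ from the exit facet. For small $\delta$ this is a bent link. It multiplies $\alpha_i$ by $\mu$ and leaves the other scale alone.

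For each $i$, choose the factors $\mu$ at the turns toward $\pm\mathbf f_i$ so that their product is $\lambda\,\alpha_i(p_{N-1})/\alpha_i(p_1)$. The proportions then match in the last cube of the path, and the ratios of the straight links multiply to $1/\lambda$. ■

Let $w$ be convex on $\mathbb R^3$. Its *gap* on an edge $[x,x']$ is
$$w(x)+w(x')-2w\big(\tfrac12(x+x')\big)\ \ge 0.$$
If $w$ is an indirect utility, a zero gap says that one menu entry is optimal all along the edge. Let $\mathcal J(w)$ be the sum, over all links, of the integral of the gap over $z\in D_e$.

For $0<\tau\le1$, $\sigma\in[-1,1]$ and $\omega$ uniformly distributed on $[-1,1]^2$, put
$$z(\sigma,\omega)=\Big(\tau\,\frac{6+\sigma+\omega_1}{8},\ \frac{3+\omega_2}{4}\Big),\qquad \psi(\sigma)=w\big(p_{q_0}(z(\sigma,\omega))\big),$$
and define
$$\mathcal R_\tau(w)=E\big[\psi(\tfrac12)+\psi(-\tfrac12)-2\psi(0)\big].$$
For $\tau=4^{-k}$ this measures the curvature of $w$ on the starting rectangle $I_k\times I_0$. The seller will be rewarded in proportion to $\mathcal R_\tau$ and charged in proportion to $\mathcal J$.

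### 3.3 Infinite Runs

Each wire magnifies curvature, unless the seller pays for gaps. A convex function cannot sustain this forever.

**Lemma 2** *There is an integer $C$ such that $\tau\mathcal R_\tau(w)\le C\mathcal J(w)$ for every convex $w$ on $\mathbb R^3$, whenever $\tau=4^{-k}$ with $k\ge1$ and $k\notin H$.*

**Proof.** Fix $\omega$ and move $z(\sigma,\omega)$ along the run by the maps $M_e$. After $m$ instructions, with counters $(m_1,m_2)$, it has become
$$\Big(4^{-m_1}\frac{6+\sigma+\omega_1}{8},\ 4^{-m_2}\frac{3+\omega_2}{4}\Big)\in I_{m_1}\times I_{m_2}. \tag{2}$$
By Lemma 1(a) the wires of the run join end to end. We obtain links $j=0,1,2,\dots$ and points $x_j(\sigma)$, affine in $\sigma\in[-1,1]$, such that $[x_j(\sigma),x_{j+1}(\sigma)]$ is an edge of link $j$.

Let $\sigma_j=1-1/(j+2)$. Let $J_j^\pm$ be the gaps on the edges $\sigma=\pm\sigma_j$ of link $j$, and let $J_j=J_j^++J_j^-$. Let $\ell_j^\pm$ be affine functions that support $w$ at the midpoints of these two edges. Then
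$$\ell_j^\pm\le w\ \text{ everywhere},\qquad \ell_j^\pm\ge w-J_j^\pm\ \text{ at both ends of the edge } \pm\sigma_j. \tag{3}$$
Define affine functions of $\sigma$ by
$$A_j=(\ell_j^+-\ell_j^-)\circ x_j,\qquad \bar A_j=(\ell_j^+-\ell_j^-)\circ x_{j+1},$$
and call their slopes $b_j$ and $\bar b_j$.

*Across a link.* In a straight link, $b_j=\bar b_j/\rho$. In a bent link, $\bar A_j-A_j=\kappa L(\sigma)$, where $\kappa$ is a constant and $L$ is the length of the edge. By (3), both $A_j$ and $\bar A_j$ are at least $-J_j^+$ at $\sigma_j$ and at most $J_j^-$ at $-\sigma_j$. Hence
$$\kappa L(\sigma_j)\le 2\sigma_j\bar b_j+J_j,\qquad \kappa L(-\sigma_j)\ge-2\sigma_j\bar b_j-J_j .$$
So $|\kappa|\min L\le2\sigma_j\bar b_j+J_j$. The function $L$ is affine and varies by a factor of at most 2 on $[-1,1]$. Its slope is therefore at most $\frac12\min L$ in absolute value, which gives $b_j\le(1+\sigma_j)\bar b_j+J_j/2$.

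Put $\gamma_j=1/\rho$ for a straight link and $\gamma_j=2$ for a bent one. In both cases
$$b_j\le\gamma_j\max\{\bar b_j,0\}+J_j. \tag{4}$$

*Between links.* By (3), the affine function $(\ell_{j+1}^+-\ell_j^+)\circ x_{j+1}$ is at most $J_j^+$ at $\sigma_j$ and at least $-J_{j+1}^+$ at $\sigma_{j+1}$. This bounds its slope from below. The same argument at $-\sigma_j$ and $-\sigma_{j+1}$ bounds the slope of $(\ell_{j+1}^--\ell_j^-)\circ x_{j+1}$ from above. Since $1/(\sigma_{j+1}-\sigma_j)=(j+2)(j+3)$, we get
$$\bar b_j\le b_{j+1}+(j+2)(j+3)(J_j+J_{j+1}). \tag{5}$$

*Summing.* Let $\Gamma_j=\gamma_0\cdots\gamma_{j-1}$, with $\Gamma_0=1$. If link $j$ is preceded by exactly $m$ complete wires, then $j=O(m+1)$, and Lemma 1(b) gives $\Gamma_j=O(8^{-m})$. The constants depend only on the layout. The $b_j$ are bounded, because the network is bounded and $w$ is locally Lipschitz. So $\Gamma_jb_j\to0$, and iterating (4) and (5) yields
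$$b_0\le\sum_{j\ge0}\Big[\Gamma_jJ_j+\Gamma_{j+1}(j+2)(j+3)(J_j+J_{j+1})\Big].$$
Since $\sigma_0=\frac12$, (3) also gives $\psi(\frac12)+\psi(-\frac12)-2\psi(0)\le b_0/2+J_0$.

Combine the last two inequalities and average over $\omega$. For fixed $\sigma$, the point (2) is uniform on a rectangle of area $4^{-m_1-m_2}/8$, and $m_1+m_2\le k+m$. Thus $E[J_j]\le16\cdot4^{k+m}\mathcal J(w)$. It follows that
$$\mathcal R_\tau(w)\le O(1)\cdot4^k\,\mathcal J(w)\sum_{m\ge0}(m+1)^2\,2^{-m},$$
with a constant that depends only on the layout. ■

### 3.4 Finite Runs

When the run is finite, the seller can collect a reward at no charge. We first find suitable convex functions at the states, and then spread them over the network.

**Lemma 3** *There are convex functions $\varphi_q$ on $\mathbb R^2$ such that $\varphi_q-\lambda\,\varphi_{q'}\circ M_e$ is affine on $D_e$ for every instruction $e$ from $q$ to $q'$, and $\varphi_{q_0}$ is strictly convex on $I_k\times I_0$ for every $k\in H$.*

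**Proof.** We write one equation for each state. If an instruction $e$ with $D_e=Q$ leaves $q$, the equation is $\varphi_q=\lambda\,\varphi_{q'}\circ M_e$.

Otherwise there is a counter $i$ such that every instruction leaving $q$ has domain $Q_i^0$ or $Q_i^+$, with at most one instruction for each strip. The equation is then
$$\varphi_q(z)=\max\big\{\lambda\chi^0(z)+(z_i-\tfrac38),\ \ \lambda\chi^+(z)-(z_i-\tfrac38)\big\}. \tag{6}$$
Here $\chi^0=\varphi_{q'}\circ M_e$ if an instruction $e$ with domain $Q_i^0$ leads from $q$ to $q'$. If there is none, $\chi^0(z)=\sqrt{1+z_1^2+z_2^2}$. The function $\chi^+$ is defined in the same way.

Use the norm $\|\varphi\|=\sup_z|\varphi(z)|/(1+|z|_\infty)$. The families of convex functions of norm at most 2 form a complete metric space. Composition with $M_e$ multiplies norms by at most 4. So the right hand sides have norm at most $1+8\lambda\le2$, and they define a contraction with factor $4\lambda$. The equations therefore have a solution.

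On $Q$ we have $|\lambda\chi^0|,|\lambda\chi^+|\le16\lambda\le1/8$. On both strips $|z_i-\frac38|\ge1/8$. So the maximum in (6) is the first term on $Q_i^0$ and the second on $Q_i^+$. This proves the first claim.

A finite run ends with its rectangle in a strip that has no instruction, and there $\varphi_q$ is strictly convex. By the first claim, strict convexity passes backward along the run to $I_k\times I_0$. ■

**Lemma 4** *There is a tame function $w^*$ on $\mathbb R^3$ with $\mathcal J(w^*)=0$ and with $\mathcal R_{4^{-k}}(w^*)>0$ for every $k\in H$.*

**Proof.** Take a link $(p,p')$ of ratio $\rho$ and a convex function $\varphi$ on $\mathbb R^2$. There is a convex function $g$ on a neighborhood of the cube that is affine on each edge and satisfies $g\circ p=\varphi$ and $g\circ p'=\rho\varphi$. If the edges are parallel, let $g$ be constant in their direction. Otherwise set
$$g\big((1-\beta)p(z)+\beta p'(z)\big)=(1-\beta+\beta\rho)\,\varphi(z).$$
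Both $1-\beta+\beta\rho$ and $(1-\beta+\beta\rho)z$ are affine functions of the point on the left. So $g$ is a perspective of $\varphi$, and it is convex.

In a cube reserved for $q$, let $g$ be constant in the direction of the edges, with $g\circ p_q=\varphi_q$. On the rest of the wire of $e$, start at $p_1$ with $\lambda\,\varphi_{q'}\circ M_e$ and extend link by link. By Lemma 1(b) we reach $p_{N-1}$ with $\varphi_{q'}\circ M_e$, which agrees with the back cube of $q'$.

The only mismatch is at $p_1$. By Lemma 3, the function in the front cube of $q$ exceeds the next one there by $a\circ p_1$, for some affine $a$ on $\mathbb R^3$. Let $a_j=0$ be an affine equation for the plane of $p_j$. By Lemma 1(d) we can write $a=\sum_{j=1}^{N-1}\kappa_ja_j$. For $1\le j\le N-2$, add $\sum_{l>j}\kappa_la_l$ to the function in the cube of the link $(p_j,p_{j+1})$. This removes the mismatch and creates no other.

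Each cube that holds a link now has one convex function $g_c$, where $c$ is its center. We may take $g_c$ tame. The functions on the two sides of a port agree on that port. Let $\ell_c(x)=2c\cdot x-|c|^2$ and put
$$w^*=\max_c\,(\ell_c+\varepsilon g_c).$$

We claim that for small $\varepsilon>0$, the term $c$ attains the maximum on all edges in cube $c$. Fix a link in cube $c$ and another cube $c'$. On cube $c$ we have $\ell_c\ge\ell_{c'}$, with equality only at points of cube $c'$. If no edge of the link touches cube $c'$, then $\ell_c-\ell_{c'}$ has a positive minimum on the edges, and the claim follows.

Otherwise $c'$ is the neighbor across a port of the link, and $\ell_c-\ell_{c'}$ is twice the distance to the plane of that port. Each edge ends on the port, where $g_c=g_{c'}$, and is transversal to its plane. Since both functions are Lipschitz, $|g_c-g_{c'}|\le O(1)(\ell_c-\ell_{c'})$ on the edges. This proves the claim.

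So $w^*$ is affine on every edge, and $\mathcal J(w^*)=0$. On $I_k\times I_0$ the function $w^*\circ p_{q_0}$ is $\varepsilon\varphi_{q_0}$ plus an affine function. Lemma 3 completes the proof. ■

Define a signed measure $\nu_\tau$ by
$$\int w\,d\nu_\tau=\tau\mathcal R_\tau(w)-C\mathcal J(w).$$
It vanishes on affine functions. It is a signed sum of a fixed number of uniform measures on parallelograms, which we call its *sheets*. The sheets lie in a fixed bounded set and in fixed planes. Their vertices are affine in $\tau$ with rational coefficients. Their densities do not depend on $\tau$, because the three sheets that come from $\mathcal R_\tau$ have area proportional to $\tau$.

**Theorem 1** *Let $\tau=4^{-k}$ with $k\ge1$. Then $\int w\,d\nu_\tau\le0$ for every convex $w$ if and only if $k\notin H$. Hence no algorithm decides, for two finite rational mixtures of uniform distributions on rational parallelograms in $\mathbb R^3$, whether one is a mean preserving spread of the other.*

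**Proof.** The first claim follows from Lemmas 2 and 4. For the second, normalize the positive and the negative terms of $\nu_\tau$, which have equal mass. ■

An invertible rational affine change of variables preserves all these properties. We make such changes below, to both $\nu_\tau$ and $w^*$, without changing notation.

## 4 The Three Dimensional Case

We now follow the example of Section 2.1, attaching a bundle of radial paths to each sheet.

**Theorem 2** *Let $T=\{t:0\le t_1\le t_2\le t_3,\ 1\le s\le16\}$. From $k\ge1$ one can compute a rational step function $h$, positive on $T$ and zero elsewhere, such that $f=h\,s^{-4}$ is a probability density with the following properties.*

*(i) In the units model, for every $n\ge1$, selling the three units as one lot by a second price auction with reserve 8 is optimal if and only if $k\notin H$.*

*(ii) In the goods model with one buyer, selling the bundle at price 8 is optimal if and only if $k\notin H$.*

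*Neither question is decidable.*

**Proof.** Use the coordinates $(\theta_1,\theta_2,r)=(t_1/s,\,t_2/s,\,1/s)$, with $\theta_3=t_3/s$. This change of variables is projective, so it carries rational polytopes in $T$ to rational polytopes, and conversely. It satisfies $d\theta_1\,d\theta_2\,dr=s^{-4}dt$. The set $T$ becomes $\Theta\times[\frac1{16},1]$ for a triangle $\Theta$. It is therefore enough to construct a step density in the new coordinates.

Move $\nu=\nu_{4^{-k}}$ into $\Theta\times[\frac14,\frac13]$, with no sheet parallel to the $r$-axis. Then
$$\int w\,d\nu=\sum_jc_j\int_{S_j}w(\theta,\xi_j(\theta))\,d\theta,$$
where the $S_j$ are parallelograms and the $\xi_j$ are affine. Let $\kappa(r)$ equal 2 on $[\frac1{16},\frac18)$, 1 on $[\frac18,1]$, and 0 elsewhere. Put
$$h=\frac{\kappa(r)}{Z}\Big[1_\Theta+\sum_{c_j>0}c_j1_{S_j}1_{\{r\ge\xi_j\}}+\sum_{c_j<0}|c_j|\,1_{S_j}1_{\{r\le\xi_j\}}\Big],$$
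where the rational number $Z$ makes the total mass 1.

Take one bidder, with indirect utility $u$, and let $w=r\,u(\theta/r)$. Let $\mu(s)=s^2/16$ for $s\ge8$ and $\mu(s)=0$ for $s<8$. By (1), on almost every ray and for $\xi\in[\frac18,1]$,
$$\int_\xi^1P\,dr=w(\theta,\xi)-w(\theta,1),\qquad \int_0^\xi P\kappa\,dr=\frac{u(16\theta)-u(8\theta)}8-w(\theta,\xi).$$
The fraction equals $\int\mu(s)\,(\theta\cdot\mathcal A)\,\kappa\,dr$. Summing over the terms of $h$ gives
$$E[P]=E\big[\mu(s)\,\theta\cdot\mathcal A\big]-\int_\Theta w(\theta,1)\,h(\theta,1)\,d\theta+\frac1Z\int w\,d\nu. \tag{7}$$

Sum (7) over the bidders. Since $\theta_1\le\theta_2\le\theta_3$, a bidder who gets $j$ units contributes at most $\mu(s)\,j/3$ to the first term. So the first terms add up to at most $R=E[\max_i\mu(s^i)]$, where $s^i$ is bidder $i$'s value for the lot. In case (ii) the same bound holds because $\theta\cdot\mathcal A\le1$.

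The second price auction attains this bound. Its indirect utility vanishes for $s\le8$, so the other two terms of (7) are zero and it earns $R$. If $k\notin H$, those two terms are never positive, by IR and Theorem 1. The second price auction is then optimal.

Now let $k\in H$. Because $w^*$ is tame, $W(t)=s\,w^*(t_1/s,t_2/s,1/s)$ extends to a tame function of $t$. Put
$$\bar u=\max\{0,\ \ 0.51\,t_1+0.5\,t_2+0.49\,t_3-1+\varepsilon W,\ \ s-4\}.$$
For small $\varepsilon>0$ its subgradients satisfy $1\ge\mathcal A_1\ge\mathcal A_2\ge\mathcal A_3\ge0$, so they are feasible lotteries in both models. On $T$ the maximum is the first term when $s=1$, the second when $3\le s\le4$, and the third when $s\ge7$.

Allocate as follows. If some bidder has $s\ge8$, give the lot to the highest bidder. Otherwise pick a bidder uniformly at random and give her a lottery in $\partial\bar u(t)$. Let $F$ be the distribution function of $s$, and let $\delta=F(8)^{n-1}/n$. A bidder's expected allocation is a subgradient of the convex function
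$$u(t)=\delta\,\bar u(t)+\int_8^{\max\{s,8\}}\big(F(y)^{n-1}-\delta\big)\,dy.$$
So the rule can be implemented. By (7) it earns $R+n\delta\varepsilon Z^{-1}\int w^*d\nu$, which exceeds $R$. ■

## 5 The Piecewise Constant Case

The factor $s^{-4}$ made payments telescope along rays. With a piecewise constant density they do not. We use a fourth good to get around this. We first imitate the Pareto density at two bundle prices, 2 and 6. We then place a copy of the network on every level set of $s$.

### 5.1 A Single Ray

Call a function $U$ on $[0,\infty)$ *admissible* if it is convex and non-negative, with $0\le U'\le1$. A density $K(s)$ in four dimensions puts weight $K(s)s^3ds$ on a ray. Write $G_K(\sigma)=\int_\sigma^\infty K(s)s^3ds$.

We specify a density $K_0$ through $G=G_{K_0}$. For $b\in\{2,6\}$ let
$$G(\sigma)=\frac{5-(\sigma/b)^4}{4b}\qquad\text{on }[0.9b,\,1.1b].$$
Let $G=0.55$ on $[0,1]$, $G(2.25)=0.185$, $G(6.7)=0.1$, and $G=0$ on $[7,\infty)$. On the remaining intervals, interpolate linearly in $\sigma^4$. Then $G$ is strictly decreasing on $[1,7]$. So $K_0$ is a rational step function, positive on $[1,7]$ and zero elsewhere.

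Let $D_0(\sigma)=1-\sigma G(\sigma)$. On $[0.9b,1.1b]$ this equals $1-(5y-y^5)/4$ with $y=\sigma/b$, which is strongly convex and has a double zero at $b$. Elsewhere $D_0\ge0.001$. To see this, bound $\sigma G(\sigma)$ on each interval by the right endpoint times the value of $G$ at the left endpoint.

**Lemma 5** *Let $\eta$ be one of the functions $0$, $\pm sK_0(s)$, $\pm s^2K_0(s)$. There are a rational step function $K_\eta\ge0$ supported on $[1,7]$ and a rational number $C_\eta$ such that the slack*
$$C_\eta+\int U\eta\,ds-\int(sU'-U)\,K_\eta(s)s^3\,ds \tag{8}$$
*is non-negative for every admissible $U$. It is zero for $U=(s-2)^+$, and it is $O(\varepsilon_1^2+\varepsilon_2^2)$ for*
$$U=\max\{0,\ (\tfrac12+\varepsilon_1)s-1+\varepsilon_2,\ s-4\}. \tag{9}$$
*For $\eta=0$ we may take the function $K_0$ above and $C_0=1$.*

**Proof.** Write $U(s)=U(0)+\int(s-\sigma)^+m(d\sigma)$, where $m\ge0$ has total mass $|m|\le1$. Let $X(\sigma)=\int(s-\sigma)^+\eta(s)\,ds$ and $D(\sigma)=C_\eta+X(\sigma)-\sigma G_{K_\eta}(\sigma)$. Then (8) equals
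$$U(0)\Big[G_{K_\eta}(0)+\int\eta\Big]+C_\eta(1-|m|)+\int D\,dm.$$
For $U=(s-2)^+$ and for (9) we have $U(0)=0$ and $|m|=1$. In the first case $m$ is concentrated at 2. In the second it is concentrated within $O(|\varepsilon_1|+|\varepsilon_2|)$ of $\{2,6\}$. So it is enough to make the bracket, $C_\eta$ and $D$ non-negative, with $D$ having double zeros at 2 and 6. For $\eta=0$ this has been done.

In the other cases take $K_\eta=C_\eta K_0+K$. Let $K$ be constant on each of $[1.8,2.2]$, $[3,4]$, $[5.4,6.6]$ and $[6.6,7]$, and zero elsewhere. Then $D=C_\eta D_0+D_1$, where $D_1=X-\sigma G_K$. The conditions $D_1(b)=D_1'(b)=0$ read
$$G_K(b)=X(b)/b,\qquad b^4K(b)=X(b)/b-X'(b).$$
The second equation fixes $K$ near 2 and near 6. The first, at $b=6$ and then at $b=2$, fixes it on $[6.6,7]$ and on $[3,4]$. All four values are rational.

Now $D_1$ is bounded, and near 2 and 6 it is a polynomial with a double zero. Hence $|D_1|\le O(1)D_0$. Every large enough integer $C_\eta$ makes $D$, $K_\eta$ and the bracket non-negative. ■

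### 5.2 The Density

Write a type as $(x,s)$ with $x=(t_1,t_2,t_3)$. This change of variables is linear and preserves volume. Let $Y=[\frac18,\frac14]^2$ and define
$$B=[\tfrac18,\tfrac12]\times Y,\qquad B_-=[\tfrac18,\tfrac14]\times Y,\qquad B_+=[\tfrac38,\tfrac12]\times Y,\qquad a=(\tfrac1{32},0,0).$$
The type space is the convex polytope
$$T=\{(x,s):1\le s\le7,\ x/s\in B\}\subset\mathbb R^4_+ .$$

By one affine change of variables, the same for all $\tau$, move $\nu=\nu_\tau$ into $\{z\in B:|z_1-\frac5{16}|\le\frac1{128}\}$, with no sheet parallel to the first axis. Writing $z=(z_1,y)$, we have
$$\int w\,d\nu=\sum_jc_j\int_{S_j}w(\xi_j(y),y)\,dy .$$
Define
$$g(z_1,y)=1_{[3/16,\,7/16]}(z_1)\Big[1_Y+\sum_{c_j>0}c_j1_{S_j}1_{\{z_1\le\xi_j\}}+\sum_{c_j<0}|c_j|\,1_{S_j}1_{\{z_1\ge\xi_j\}}\Big].$$
Integrating in $z_1$ gives
$$\int g\,\partial_1w\,dz=\int w\,d\nu-\int w\,d\zeta. \tag{10}$$
Here $\zeta$ is a signed measure with step densities on the two squares $\{\frac3{16}\}\times Y$ and $\{\frac7{16}\}\times Y$. These squares bisect the cubes $B_-$ and $B_+$. The next lemma will let us cancel $\zeta$.

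**Lemma 6** *There are step functions $g_1,g_2$, of either sign and supported on $B_-\cup B_+$, such that for every convex $v$ and every $s\ge1$,*
$$\int v\,\Big(g_1+\frac{g_2}s\Big)\,d\theta\ \le\ \int v\Big(z+\frac as\Big)\,d\zeta(z).$$
*Equality holds if $v$ is affine on each of $B_-$ and $B_+$.*

**Proof.** We treat $B_-$ and the part $\zeta_-$ of $\zeta$ inside it. The other cube is handled in the same way. Fix four small rational cubes in $B_-$ with affinely independent centers. By solving linear equations, find combinations $g_0$ and $g_2$ of their indicators with these properties: $g_0$ has the same mass and first moments as $\zeta_-$, while $g_2$ has mass zero and first moment $\zeta_-(B_-)\,a$. Then the functional
$$\Delta_s(v)=\int v\,(g_0+g_2/s)-\int v(z+a/s)\,d\zeta_-$$
vanishes on affine functions.

Let $B'$ be the concentric cube of half the side, and let $N(v)=\mathrm{avg}_{B_-}v-\mathrm{avg}_{B'}v$. This also vanishes on affine functions. Subtracting a supporting plane, we may assume that $v\ge0$ and that $v$ is zero at the center. Convexity then gives $\mathrm{avg}_{B'}v\le\frac12\mathrm{avg}_{B_-}v$, so $\mathrm{avg}_{B_-}v\le2N(v)$.

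For $z$ in the support of $\zeta_-$, the segment with ends $z+a/s\pm a$ lies in $B_-$. The value $v(z+a/s)$ is at most the average of $v$ on that segment. Since $g_0$, $g_2$ and the density of $\zeta_-$ are bounded,
$$\Delta_s(v)\le V\,\mathrm{avg}_{B_-}v\le2VN(v)$$
for an integer $V$ that does not depend on $v$, $s$ or $\tau$. Take $g_1=g_0-2V\big(1_{B_-}/|B_-|-1_{B'}/|B'|\big)$. ■

Let $g_i^+$ and $g_i^-$ be the positive and negative parts of $g_i$. Define $f_\tau$ to be the probability density proportional to
$$\begin{aligned}\tilde f(x,s)={}&32\,g\Big(\frac{x-a}s\Big)K_0(s)+1_{B_-\cup B_+}\Big(\frac xs\Big)K_0(s)\\&+\sum_\pm\Big[g_1^\pm\Big(\frac xs\Big)K_{\pm s^2K_0}(s)+g_2^\pm\Big(\frac xs\Big)K_{\pm sK_0}(s)\Big].\end{aligned}$$
The first term is built from rays that start at $(a,0)$. The others are built from rays that start at the origin.

Each term is a non-negative step function supported in $T$, and the sum of the first two is positive on all of $T$. The number of pieces does not depend on $\tau$. Their coefficients and vertices are semi-algebraic functions of $\tau$, and they are rational and computable when $\tau$ is rational.

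**Theorem 3** *In the goods model with one buyer and four goods, let the density be $f_\tau$ with $\tau=4^{-k}$ and $k\ge1$. Selling the bundle at price 2 is optimal if and only if $k\notin H$. Hence no algorithm decides whether this price is optimal for a given rational step density that is positive on $T$.*

**Proof.** Let $u\in\mathcal U$. For each level $s$ define convex functions on $\mathbb R^3$ by
$$v_s(\theta)=u(s\theta,s)/s,\qquad w_s(z)=v_s(z+a/s).$$
In the original coordinates, the direction of each ray used in $\tilde f$ is a probability vector. So the restriction $U$ of $u$ to such a ray is admissible.

On a ray from the origin, $U(s)=s\,v_s(\theta)$ and $P=sU'-U$. On a ray from $(a,0)$, $U(s)=u(a+sz,s)$ and
$$P=sU'-U+a\cdot\nabla_xu=sU'-U+\tfrac1{32}\,\partial_1w_s(z).$$
Apply Lemma 5 on every ray, and apply (10) on every level. We obtain
$$\int P\tilde f=R-\Sigma(u)+\int_1^7\Lambda_s(u)\,K_0(s)s^3\,ds. \tag{11}$$
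Here $R$ collects the constants $C_\eta$ and does not depend on $u$. The term $\Sigma(u)\ge0$ is the integral of the slacks (8) over the rays. Finally,
$$\Lambda_s(u)=\int w_s\,d\nu+\Big[\int v_s\,(g_1+g_2/s)\,d\theta-\int w_s\,d\zeta\Big].$$
By Lemma 6 the bracket is never positive.

The bundle price 2 has $u=(s-2)^+$. Every slack is then zero and every $v_s$ is constant, so (11) equals $R$. If $k\notin H$, Theorem 1 gives $\Lambda_s(u)\le0$ for every $u$. The price is then optimal.

Now let $k\in H$. Replace $w^*$ by $\max\{w^*,\,L(|z_1-\frac5{16}|-\frac1{64})\}$ with $L$ large. This does not change it on the support of $\nu$. It makes it affine on each of the two boxes $\{z-\beta a:z\in B_\pm,\ 0\le\beta\le1\}$. The function $W(x,s)=s\,w^*((x-a)/s)$ extends to a tame function on $\mathbb R^4$. So for small $\varepsilon>0$,
$$u_\varepsilon=\max\{0,\ \ s/2-1+\varepsilon W,\ \ s-4\}\in\mathcal U .$$

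On a ray from $(a,0)$, $W$ is linear in $s$. On a ray from the origin with $\theta\in B_\pm$, it is affine in $s$ for $s\ge1$, while for $s\le1$ the middle term of $u_\varepsilon$ is negative. Thus $u_\varepsilon$ has the form (9) on every ray used in $\tilde f$, with $\varepsilon_1,\varepsilon_2=O(\varepsilon)$ uniformly. Hence $\Sigma(u_\varepsilon)=O(\varepsilon^2)$.

Set aside intervals of length $O(\varepsilon)$ around $s=2$ and $s=6$. At the other levels, a single term of $u_\varepsilon$ is the maximum on the whole of $B$. If $s<2$ or $s>6$, then $v_s$ is constant on $B$ and $\Lambda_s=0$. If $2<s<6$, then $w_s$ is a constant plus $\varepsilon w^*$, and $v_s$ is affine on each of $B_\pm$. So $\Lambda_s=\varepsilon\int w^*d\nu$.

On the two short intervals, $v_s$ is within $O(\varepsilon)$ of a constant on $B$. So $\Lambda_s=O(\varepsilon)$ there, and these intervals contribute $O(\varepsilon^2)$.

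Since $G(2)-G(6)=\frac13$, the value of (11) at $u_\varepsilon$ is
$$R+\frac\varepsilon3\int w^*d\nu+O(\varepsilon^2).$$
This exceeds $R$ for small $\varepsilon$. ■

## 6 What Can and Cannot Be Solved

In this section there is one buyer and there are four goods. Let $R(\tau)$ be the revenue of the bundle price 2 under $f_\tau$. It is a semi-algebraic function of $\tau$.

### 6.1 Closed Forms

To rule out a closed form we must say what one is. An expansion of the real field is *o-minimal* if every definable subset of the line is a finite union of points and intervals.

Van den Dries and Miller (1994) prove that the real field is o-minimal when it is expanded by the exponential function and all restricted analytic functions. A function is definable in this structure if it can be written with real constants, arithmetic, roots, exponentials, logarithms and finitely many cases. The definition may also solve systems of such equations, and take maxima over finitely many real variables.

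With one good, optimal revenue is $\max_pp(1-F(p))$. Along any semi-algebraic family of step densities this is a semi-algebraic function, so it has a closed form in the narrowest of these senses.

**Theorem 4** *The function $\tau\mapsto\mathrm{Rev}(f_\tau)$ is not definable in any o-minimal expansion of the real field.*

**Proof.** If it were, the set $\{\tau:\mathrm{Rev}(f_\tau)>R(\tau)\}$ would be a finite union of points and intervals. It would contain either all small $\tau>0$ or none. By Theorem 3, $H$ would then be finite or cofinite, and so decidable. ■

### 6.2 Lotteries

Let $\mathrm{DRev}(f)$ be the supremum of revenue over deterministic menus, which attach a price to each subset of the goods.

**Theorem 5** *No algorithm decides, for a rational step density $f$ on $T$, whether $\mathrm{Rev}(f)>\mathrm{DRev}(f)$.*

**Proof.** The revenue of a deterministic menu is a sum of prices times weighted volumes of polytopes. The inequalities that define these polytopes are linear in the prices. So revenue is a semi-algebraic function of the prices, and a description of it can be computed from $f$. By Tarski (1951) we can decide whether $\mathrm{DRev}(f_\tau)>R(\tau)$ for $\tau=4^{-k}$.

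If it is, then $k\in H$. If not, then $\mathrm{DRev}(f_\tau)=R(\tau)$, and $k\in H$ exactly when $\mathrm{Rev}(f_\tau)>\mathrm{DRev}(f_\tau)$. An algorithm for the stated problem would therefore decide $H$. ■

### 6.3 Comparison with the Discrete Approach

Round each coordinate of the type down to a multiple of $1/N$. The result is a lattice problem of the kind that Malakhov and Vohra study. It is a finite linear program, and its value $\mathrm{Rev}_N(f)$ is a computable rational number. Part (i) below is the standard discounting argument (see Balcan et al. (2008)), and we include it for completeness.

**Theorem 6** *(i) For every rational step density $f$ on $T$, $|\mathrm{Rev}_N(f)-\mathrm{Rev}(f)|\le11/\sqrt N$.*

*(ii) There is no computable function $\beta$ from positive integers to positive rationals such that $\mathrm{Rev}(f_{4^{-k}})-R(4^{-k})\ge\beta(k)$ for all $k\in H$.*

**Proof.** Take a closed menu, and multiply all its prices by $1-\delta$. Suppose that $t$ pays $P$ in the original menu. Suppose that $t'$, with $|t-t'|_1\le4/N$, picks from the discounted menu an entry whose original price was $P'$. Adding their two IC constraints gives $\delta(P-P')\le4/N$. Payments are at most 7, so $t'$ pays at least $P-7\delta-4/(N\delta)$. Take $\delta=1/\sqrt N$, and apply this in both directions between a type and its rounding. This proves (i).

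Given a function $\beta$ as in (ii), we could use (i) to compute $\mathrm{Rev}(f_{4^{-k}})$ to within $\beta(k)/3$. This would decide $H$. ■

So whenever the bundle price is not optimal, some lattice certifies this through (i). But one cannot compute in advance how fine that lattice must be.

When the price is optimal, there need be no finite certificate at all. Suppose that ZFC set theory is consistent. The set of $k$ for which it proves the price optimal is recursively enumerable and disjoint from $H$. The complement of $H$ is not recursively enumerable. So for some rational step density, bundling is optimal and ZFC cannot prove it.

## 7 Conclusion

With finitely many types, the optimal auction problem is a linear program in any dimension. With one good and one buyer, a step density leads to a finite calculation. With four goods and a step density, the network of incentive constraints can run a universal machine. Three dimensions are enough when the pieces of the density are Pareto. For these classes of priors, no characterization of optimal auctions can be turned into a test that always terminates.

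Our construction needs the third dimension so that wires can pass one another. It needs jumps in the density to create the sheets, and correlation to put them in place. We do not know whether the problem is decidable for two goods, for three goods with a step density, for smooth densities, or for values that are independent across goods.
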